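# Learning Adversarially Robust Halfspaces in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether adversarially robust halfspaces can be learned with a number of arithmetic operations that is independent of the bit complexity of the data. The answer turns on an exponentially small part of the perturbation radius. If the learner may give up a fraction $c$ of the radius, then $\mathrm{poly}(d,1/\epsilon,\log(1/c))$ operations and separation queries suffice against any convex adversary whose rough shape is known, also under random classification noise. If it may give up nothing, no such bound holds, even for improper learners and norm balls. We prove this unconditionally in the oracle model, and for an explicit norm under the Shub–Smale $\tau$-conjecture.

## 1 Introduction

An adversary assigns to each input $x\in\mathbb R^d$ a set $\mathcal U(x)$ of allowed perturbations. In robust PAC learning, we receive examples from an unknown distribution $\mathcal D$ and look for a predictor $h$ with small robust risk,
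$$R_{\mathcal U}(h;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal U(x):h(z)\ne y\big].$$

Montasser, Goel, Diakonikolas and Srebro [MGDS20] showed that a separation oracle for $\mathcal U$ suffices to find a halfspace that robustly separates $m$ examples, if one exists. Their algorithm takes $\mathrm{poly}(m,d,b)$ steps, where $b$ bounds the bit complexity of the examples, the perturbations and the solution. They pointed out that removing $b$ would require a strongly polynomial algorithm for linear programming.

That obstacle has since been bypassed and then removed. Without an adversary, halfspaces can be learned improperly in strongly polynomial time [DTK23], and strongly polynomial algorithms for linear programming were announced in 2026 (see [LP26]). The latter covers $\ell_1$ and $\ell_\infty$ perturbations, for which robust separation is a linear program of polynomial size. A general convex adversary gives no such program, so we ask:

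> Does robustness itself force a dependence on the bit complexity?

We show that it does, and that the dependence disappears when the perturbation sets are shrunk by a factor $1-c$, even for $c=2^{-\mathrm{poly}(d)}$. We call $c$ the *tolerance*. Tolerance does not create a usable margin. Each set is shrunk relative to its own size and shape, and these may vary between examples by factors of $2^b$.

**Main Contributions.**

1. Halfspaces are robustly PAC learnable with tolerance $c$ using $\mathrm{poly}(d,1/\epsilon,\log(1/c))$ arithmetic operations and separation queries (Theorem 3.1). The convex sets $\mathcal U(x)$ may depend on $x$ arbitrarily, and their shapes need only be known within a factor $2^{\mathrm{poly}(d)}$. The learner is deterministic and improper.
2. Every learner needs $\Omega(\log(1/c))$ separation queries, already for norm balls in $\mathbb R^3$ (Theorem 3.8). Thus the $b$ in [MGDS20] cannot be removed, however fast linear programs are solved.
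3. Under the $\tau$-conjecture, there is an explicit norm, with a separation oracle of cost $O(d)$, for which every $b$-independent bound on the arithmetic cost of learning without tolerance is $2^{\Omega(d)}$ (Theorem 3.9).
4. The positive result extends to random classification noise (Theorem 4.1).

### 1.1 Related Work

The closest algorithm is the non-robust learner of Diakonikolas, Tzamos and Kane [DTK23], which builds on [BFKV96, DKT21]. It repeatedly applies a Forster transform, classifies the points that then have large margin, and discards them. We keep this outline, with the scaling algorithm of Dadush and Ramachandran [DR24]. The new difficulty is that each rule must contain many perturbation sets entirely, and must not mislabel even a tiny part of any other. Such a part can be smaller than the set by a factor of $2^b$.

For random classification noise, the algorithm of [MGDS20] treats $\ell_p$ balls of radius $\gamma$ and data in the unit ball. It gives up a constant fraction of the radius and takes time polynomial in $1/\gamma$. Our bound does not involve $\gamma$ or the size of the data.

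Tolerance was introduced in [APU23] and studied in [BHK+23] as a way to reduce sample complexity. Our generalization argument follows that line in passing to an intermediate adversary.

Query lower bounds for unknown perturbation sets with an attack oracle appear in [MHS21]. Ours holds for norm balls with a separation oracle, which the predictor may also call at test time. It uses nested intervals in the manner of Nemirovski and Yudin [NY83]. The passage from an algorithm to a polynomial with many integer roots follows Shub and Smale [SS95]. None of our proofs uses strongly polynomial linear programming.

## 2 Problem Setup

We consider halfspaces $x\mapsto\operatorname{sign}\langle w,x\rangle$ on $\mathbb R^d$. A bias is obtained by appending an unperturbed coordinate. We write $\|\cdot\|$ for the $\ell_\infty$ norm and $B_p^k$ for the unit $\ell_p$ ball of $\mathbb R^k$, and we make the usual measurability assumptions.

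**Definition 2.1 (Centered adversary).** An adversary is *$\kappa$-centered* if each $x$ comes with a point $o(x)\in\mathbb R^d$ and a matrix $G(x)$ with $k=k(x)\le d$ independent columns such that
$$\mathcal U(x)=o(x)+G(x)B_x,\qquad B_1^k\subseteq B_x\subseteq\kappa B_1^k,$$
where $B_x$ is compact and convex. We put $\mathcal U^c(x)=o(x)+(1-c)G(x)B_x$.

This is the affine-invariant form of the inner and outer radii used in oracle-based convex optimization. By John's theorem, every nonempty compact convex set has such a description with $\kappa\le d^{3/2}$. Nothing is assumed about the size or conditioning of $G(x)$. Typically $o(x)=x$.

The learner sees $B_x$ only through the oracle $\mathsf{SEP}_{\mathcal U}(x,z)$. It either asserts that $z\in\mathcal U(x)$, or returns $g$ with $\langle g,z'\rangle<\langle g,z\rangle$ for all $z'\in\mathcal U(x)$.

**Definition 2.2 (Robust learning with tolerance).** A distribution $\mathcal D$ is *realizable* if, for some $w^*$, almost every $(x,y)$ satisfies $y\langle w^*,z\rangle>0$ for all $z\in\mathcal U(x)$. A learner has *tolerance $c$* if on every realizable $\mathcal D$ it outputs, with probability at least $1-\delta$, a predictor $h$ with $R_{\mathcal U^c}(h;\mathcal D)\le\epsilon$.

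Tolerance zero is the setting of [MGDS20].

**Model of Computation.** Algorithms operate on real numbers with $+,-,\times,\div$ and comparisons. They have the constants $0,1$ and may toss coins. The *cost* is the number of these steps plus the number of oracle calls.

Strong polynomiality also requires that, on rational input, all numbers have polynomial length. Our learner meets this requirement under the convention of [DR24], which admits a rounding instruction. That instruction is used only inside their routine to keep numbers short, and the cost bound holds without it.

## 3 The Realizable Setting

We first show that an exponentially small tolerance removes the dependence on $b$, and then that some tolerance is needed.

### 3.1 An exponentially small tolerance is sufficient

**Theorem 3.1.** *Let $\mathcal U$ be $\kappa$-centered and let $0<c\le1/2$. There is a deterministic learner with tolerance $c$ and cost*
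$$\mathrm{poly}\big(d,\,1/\epsilon,\,\log(1/\delta),\,\log(\kappa/c)\big).$$
*Its predictor can be evaluated at such a cost without the oracle. The result still holds if the hyperplanes returned by the oracle only separate $z$ from $\mathcal U^{c/8}(x)$.*

**Corollary 3.2.** *Fix $p\in[1,\infty]$, rational or infinite. Against $\mathcal U(x)=x+G(x)B_p^k$, halfspaces are learnable with tolerance $c$ at cost $\mathrm{poly}(d,1/\epsilon,\log(1/\delta),\log(1/c))$, with no oracle.*

*Proof.* Take $\kappa=d$. All our queries have the form $x+G(x)u$. If $\|u\|>1$, a coordinate separates $u$ from $B_p^k$. Otherwise, $O(\log(d/c))$ leading bits of each coordinate suffice either to confirm $u\in B_p^k$ or to separate $u$ from $(1-c/8)B_p^k$. ∎

This includes $\ell_p$ balls of any radius, example-dependent ellipsoids, and perturbations measured relative to the size of each feature.

We use two known tools. The first is the central-cut ellipsoid method.

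**Lemma 3.3** (see [GLS88, Theorem 3.2.1]). *Let $K\subseteq[-R,R]^n$ be an unknown cube of side $r$. Suppose that a procedure, given $\xi$, either accepts or returns $a$ with $\langle a,\xi'\rangle>\langle a,\xi\rangle$ for all $\xi'\in K$. Then an accepted point can be found in $\mathrm{poly}(n,\log R,\log(1/r))$ steps and calls. The queries have that many bits, and only that many leading bits of $a/\|a\|$ are read.*

These bits can be extracted by comparisons. When we do not know that $K$ exists, we stop at the same time bound, or as soon as $a=0$.

The second tool is a Forster transform.

**Lemma 3.4.** *Let $\alpha=1/(4d^2)$. Given nonzero $z_1,\dots,z_M\in\mathbb R^d$, we can find at cost $\mathrm{poly}(M,d)$ a subspace $W$ containing at least $M/d$ of them, and a matrix $A$ mapping $W$ bijectively onto $\mathbb R^r$, such that*
$$\operatorname*{avg}_{j:\,z_j\in W}\ \frac{|\langle w,Az_j\rangle|}{\|Az_j\|}\ \ge\ \alpha\|w\|_1\qquad\text{for all }w\in\mathbb R^r.$$

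*Proof.* Given $n$ vectors spanning $\mathbb R^r$, the deterministic algorithm of [DR24, Theorem 2.4], run with marginals $r/n$ and precision $r/(2n)$, has cost $\mathrm{poly}(n,r)$. It returns one of the following:

- a subset of $n'$ vectors whose rank is less than $n'r/n$;
- weights $\lambda_j>0$ such that $Q=(\sum_j\lambda_jz_jz_j^\top)^{-1}$ satisfies $\lambda_jz_j^\top Qz_j\le2r/n$ for all $j$.

Start with $W$ equal to the span of all the points. In the first case, replace $W$ by the span of the subset and repeat on the points in $W$. The dimension drops, and $W$ always contains at least $M\dim(W)/d$ points.

In the second case, choose coordinates on $W$ in which $Q=\operatorname{diag}(\omega_1^2,\dots,\omega_r^2)$, with $\omega_l>0$. The Euclidean unit vectors $\hat a_j$ in the directions $(\omega_lz_{jl})_l$ satisfy $\operatorname{avg}_j\hat a_j\hat a_j^\top\succeq I/(2r)$. Hence
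$$\operatorname*{avg}_j\frac{|\langle w,\hat a_j\rangle|}{\|\hat a_j\|}\ge\operatorname*{avg}_j\frac{\langle w,\hat a_j\rangle^2}{\|w\|_2}\ge\frac{\|w\|_2}{2d}\ge2\alpha\|w\|_1 .$$

We know only the squares $\omega_l^2$, so we need a substitute for $\omega$. By comparing squares, find for each $j$ an index $l(j)$ maximizing $\omega_l|z_{jl}|$. In the same way, enclose each ratio $\omega_l|z_{jl}|/(\omega_{l(j)}|z_{j,l(j)}|)$ in a rational subinterval of $[0,1]$ of length $\alpha$.

Requiring a positive vector $\omega'$ to have its ratios in the same intervals gives a system of constraints of the form $\omega'_l\le\nu\,\omega'_{l'}$. The system is satisfied by $\omega$, so multiplicative Bellman–Ford finds a solution. Let $A=\operatorname{diag}(\omega')$ on $W$, extended linearly to $\mathbb R^d$. Then $Az_j/\|Az_j\|$ is within $\alpha$ of $\hat a_j/\|\hat a_j\|$ in every coordinate, which proves the claim. ∎

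Our first key lemma lets us search a perturbation set for a mislabeled point. It concerns two cones, each well conditioned in its own space, linked by a linear map that may be arbitrarily ill conditioned.

A *tester* for a convex cone $C\not\ni0$ is a procedure that, given $v$, either accepts or returns $a$ with $\langle a,v\rangle\le0<\langle a,v'\rangle$ for all $v'\in C$. A vector $v$ is *$\rho$-deep* in $C$ if $v+e\in C$ whenever $\|e\|\le\rho\|v\|$.

**Lemma 3.5.** *Let $C,C'$ be cones with testers, in spaces of dimension at most $n$. Let $L$ be a linear map from the first space to the second, $V$ a subspace of the first, and $0<\rho<1$. There is an algorithm of cost $\mathrm{poly}(n,\log(1/\rho))$ that either fails or finds $v\in V$ such that the testers accept $v$ and $Lv$. It does not fail if some $v\in V$ is $\rho$-deep in $C$ and has $Lv$ $\rho$-deep in $C'$.*

*Proof.* The obstacle is the unknown ratio $\|Lv\|/\|v\|$. We show that it is enough to try $n$ values for it.

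*Diagonalizing $L$.* Take an orthogonal basis $v_j$ of $V$ with $\|v_j\|=1$. Apply Gram–Schmidt, without normalization, to the vectors $Lv_j$, always choosing next the residual of largest Euclidean length. After reordering, $Lv_j=\sum_{l\le j}T_{lj}q_l$. Here the $q_l$ are orthogonal, possibly zero, and $T$ is unit triangular with entries in $[-1,1]$. The $\ell_\infty$ operator norms of $T$ and $T^{-1}$ are at most $n$ and $2^n$.

Put $v(t)=\sum_j(T^{-1}t)_jv_j$, so that $Lv(t)=\sum_jt_jq_j$. Let $\sigma_j=\|q_j\|$, $s(t)=\max_j\sigma_j|t_j|$ and $M=n^22^n$. By orthogonality,
$$\|t\|/M\le\|v(t)\|\le M\|t\|,\qquad s(t)/M\le\|Lv(t)\|\le Ms(t).\tag{1}$$

*The algorithm.* Let $\beta=\rho/(2M^2)$. For each nonzero $\sigma$ among the $\sigma_j$, use the coordinates $\xi_j=t_j\max(1,\sigma_j/\sigma)$, and apply Lemma 3.3 with $R=2/\beta$ and $r=\beta^2$. Accept $\xi$ if both testers accept. Otherwise, pull back the returned hyperplane.

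*Correctness.* Suppose that $v(t)$ is a deep vector as in the statement, scaled so that $\|t\|=1$. Write $s=s(t)>0$. By (1), for all $t'$ and all $\lambda>0$,
$$\|t'-t\|\le2\beta\ \Rightarrow\ v(t')\in C,\qquad s(t'-\lambda t)\le2\beta\lambda s\ \Rightarrow\ Lv(t')\in C'.\tag{2}$$
The set $J=\{j:\sigma_j\ge\beta s\}$ is nonempty, since it contains an index attaining $s$. Put
$$\sigma=\min_{j\in J}\sigma_j,\qquad\lambda=\max(1,\beta\sigma/s),\qquad\text{so that}\quad\beta\le\lambda s/\sigma\le1/\beta.$$
Obtain $t^\circ$ from $t$ by multiplying the coordinates in $J$ by $\lambda$.

If $\lambda>1$, then $\lambda|t_j|\le\lambda s/\sigma=\beta$ for $j\in J$. So in all cases $\|t^\circ-t\|\le\beta$. Since $\sigma_j|t_j|\le\beta s$ for $j\notin J$, we also have $s(t^\circ-\lambda t)\le\beta\lambda s$.

In the coordinates belonging to this $\sigma$, the point $t^\circ$ becomes $\xi^\circ$ with
$$\|\xi^\circ\|=\max\big(\|t^\circ\|,\,s(t^\circ)/\sigma\big)\le1/\beta.$$
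Moving $\xi$ by at most $\beta^2$ moves $t$ by at most $\beta$ in $\|\cdot\|$, and by at most $\beta^2\sigma\le\beta\lambda s$ in $s(\cdot)$. By (2), the cube of side $\beta^2$ centered at $\xi^\circ$ satisfies both cone constraints. Lemma 3.3 therefore finds an accepted point. ∎

The second key lemma builds one rule of the predictor. For a $\kappa$-centered set $U=o+GB$, write $U^\theta=o+(1-\theta)GB$.

**Lemma 3.6.** *Let $0<\theta\le1/8$, and let $U_i=o_i+G_iB_i$, $i\in[m]$, be $\kappa$-centered sets on all of which some $\langle w^*,\cdot\rangle$ is positive. Suppose that an oracle either asserts $z\in U_i$ or strictly separates $z$ from $U_i^{\theta/2}$. At cost $\mathrm{poly}(m,d,\log(\kappa/\theta))$, we can find a cone*
$$P=\{z\in W:\langle w,Az\rangle>\mu\|Az\|\}\tag{3}$$
*and a set $I\subseteq[m]$ with $|I|\ge m/(64d^3)$ such that*

- *(a) $U_i^\theta\cap(-P)=\emptyset$ for every $i\in[m]$;*
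- *(b) $U_i^{2\theta}\subseteq P$ for every $i\in I$.*

*Proof.* Set
$$N=64d^4,\qquad\Lambda=\kappa d(d+1)(2N)^d,\qquad\mu=\frac{\theta\alpha}{20\Lambda}.$$
Note that $\log(1/\mu)=\mathrm{poly}(d,\log(\kappa/\theta))$.

*Choosing $W$ and $A$.* Let $G_i$ have $k_i$ columns. For $t\in\{1/N,2/N,\dots,1\}$, put
$$u_{it}=(t,t^2,\dots,t^{k_i})/d,\qquad z_{it}=o_i+G_iu_{it}.$$
Both $u_{it}$ and $-u_{it}$ lie in $B_i$. In particular $z_{it}\in U_i$, so $z_{it}\ne0$. Apply Lemma 3.4 to these $mN$ points. Let $J$ be the set of pairs $(i,t)$ with $z_{it}\in W$. For these pairs put $a_{it}=Az_{it}/\|Az_{it}\|$, and let $\bar a$ be their average.

The number $R_i=\|Ao_i\|+\kappa\sum_j\|AG_ie_j\|$ bounds $\|Az\|$ on $U_i$. Call a pair in $J$ *bad* if $U_i\not\subseteq W$ or $\|Az_{it}\|<R_i/\Lambda$. We claim that each $i$ belongs to at most $d$ bad pairs.

Indeed, $z_{it}$ is a polynomial of degree at most $d$ in $t$. If $d+1$ of its values lie in $W$, then so do its coefficients, and $U_i\subseteq W$. Next, each Lagrange polynomial on $d+1$ of our nodes has coefficients of total absolute value at most $(2N)^d$. If $\|Az_{it}\|<R_i/\Lambda$ at $d+1$ nodes, the norms of the coefficients of $Az_{it}$ would therefore sum to less than $R_i/(\kappa d)$. This contradicts the definition of $R_i$.

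*Searching for a mislabeled point.* Fix $i$ and a vector $w$ with $\|w\|_1\le2$. For $v=(v_0,u)$, let $\hat Gv=v_0o_i+G_iu$. Apply Lemma 3.5 with $V=\hat G^{-1}(W)$, $L=A\hat G$, $\rho=\mu/6$, and
$$C=\{(v_0,u):v_0>0,\ u\in v_0(1-\theta/2)B_i\},\qquad C'=\{p:\langle w,p\rangle<-\tfrac\mu2\|p\|\}.$$

The tester for $C$ returns the functional $v'\mapsto v'_0$ if $v_0\le0$. Otherwise it queries the oracle at $z=\hat Gv/v_0$. It accepts if the oracle asserts membership, and converts an answer $g$ into the functional $v'\mapsto v'_0\langle g,z\rangle-\langle g,\hat Gv'\rangle$.

The tester for $C'$ accepts the points of $C'$. At any other $p$ it returns $-w-\frac\mu2e$, where $e$ is a signed coordinate vector with $\langle e,p\rangle=\|p\|$.

A successful search thus produces
$$z\in U_i\cap W\quad\text{with}\quad\langle w,Az\rangle<-\tfrac\mu2\|Az\|.\tag{4}$$
A failed search proves that
$$\langle w,Az\rangle\ge-\mu\|Az\|\quad\text{for all }z\in U_i^\theta\cap W.\tag{5}$$
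To see this, suppose that $z=o_i+G_iu$ violates (5), and put $v=(1,u)$. Then $\|v\|\le\kappa$, and $v+e\in C$ whenever $\|e\|_1\le\theta/2$. Since $(d+1)\kappa\rho\le\theta/2$, the vector $v$ is $\rho$-deep in $C$. The function $p\mapsto\langle w,p\rangle+\frac\mu2\|p\|$ is $3$-Lipschitz, and at $Az$ it is less than $-\frac\mu2\|Az\|$. So $Lv=Az$ is $\rho$-deep in $C'$, and the search succeeds.

*Choosing $w$.* The functional $\langle w^*,\cdot\rangle$ is nonzero on $W$. Choose $w^\circ$ with $\|w^\circ\|_1=1$ such that $\langle w^\circ,A\,\cdot\rangle$ is a positive multiple of it on $W$. All $\langle w^\circ,a_{it}\rangle$ are positive, so Lemma 3.4 gives $\langle w^\circ,\bar a\rangle\ge\alpha$.

Run Lemma 3.3 over $w$. Accept $w$ if $\|w\|_1\le2$, if $\langle w,\bar a\rangle\ge\alpha/2$, and if all $m$ searches fail. Every $w'$ with $\|w'-w^\circ\|_1\le\mu/2$ satisfies the first two conditions. It also satisfies $\langle w',Az\rangle\ge-\frac\mu2\|Az\|$ on every $U_i\cap W$. So a violated condition, or a point as in (4), strictly separates $w$ from the cube of side $\mu/d$ centered at $w^\circ$. We therefore find an accepted $w$, and (5) gives (a).

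*Choosing $I$.* Each $\langle w,a_{it}\rangle$ is at most $2$, and their average is at least $\alpha/2$. Hence at least
$$\frac\alpha8|J|\ge\frac{\alpha mN}{8d}=2dm$$
pairs have $\langle w,a_{it}\rangle\ge\alpha/4$. At least $dm$ of these are not bad. Let $I$ consist of their indices $i$. This set is computable, and $|I|\ge dm/N=m/(64d^3)$.

Fix such a pair $(i,t)$ and a point $z=o_i+G_iu\in U_i^{2\theta}$. Since $-u_{it}\in B_i$,
$$\frac{u-(\theta/2)u_{it}}{1-\theta/2}\in\frac{1-3\theta/2}{1-\theta/2}\,B_i\subseteq(1-\theta)B_i .$$
Thus $z=(1-\frac\theta2)z'+\frac\theta2z_{it}$ for some $z'\in U_i^\theta\subseteq W$. By (5),
$$\langle w,Az\rangle\ge-\mu R_i+\frac{\theta\alpha R_i}{8\Lambda}>\mu R_i\ge\mu\|Az\|,$$
which proves (b). ∎

A *list of length $T$* is a predictor given by cones $P_1,\dots,P_T$ of the form (3). On input $z$, it finds the first $j$ with $z\in P_j\cup(-P_j)$. It outputs $+1$ if $z\in P_j$, and $-1$ if $z\in-P_j$ or no such $j$ exists. We bound the robust risk of lists by the parameter-counting method of [GJ95].

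**Lemma 3.7.** *Let $m\ge8/\epsilon$. Except with probability $2^{H-\epsilon m/2}$, where $H=\mathrm{poly}(d,T,\log(\kappa/c),\log m)$, every list of length $T$ with no $\mathcal U^{c/2}$-robust error on $m$ random examples has $R_{\mathcal U^c}\le\epsilon$.*

*Proof.* The polar of $B_x$ lies in $[-1,1]^k$, so it contains a $c/(2\kappa)$-net $\Omega$ in $\ell_\infty$ of size at most $(6\kappa/c)^d$. The polytope
$$Q_x=\{u\in\kappa B_1^k:\langle\omega,u\rangle\le1-c\text{ for all }\omega\in\Omega\}$$
lies between $(1-c)B_x$ and $(1-c/2)B_x$. It therefore suffices to prove generalization for the adversary $o(x)+G(x)Q_x$.

A list is described by $\ell=O(Td^2)$ real parameters. For a fixed example, robust error against this adversary is an existential formula in those parameters. It has at most $d$ quantified variables and $s=T(\kappa/c)^{O(d)}$ polynomials of bounded degree. Quantifier elimination [BPR06, Chapter 14] replaces it by a formula with $s^{O(d\ell)}$ polynomials of degree $2^{O(d)}$.

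By Warren's bound on sign patterns [War68], lists induce at most $\Pi=(m\,s^{O(d\ell)})^{\ell}$ loss patterns on $2m$ examples. The double-sampling bound [BEHW89] gives failure probability at most $2\Pi\,2^{-\epsilon m/2}$. ∎

*Proof of Theorem 3.1.* Draw $m$ examples, and put $U_i=y_i\,\mathcal U(x_i)$ and $\theta=c/4$. Apply Lemma 3.6, append $P$ to the list, discard the examples in $I$, and repeat. No examples remain after $T=O(d^3\log m)$ rounds.

Suppose that example $i$ is discarded in round $j$, and let $z\in\mathcal U^{c/2}(x_i)$. By (b), $y_iz\in P_j$. By (a), $y_iz\notin-P_l$ for all $l\le j$. So the list outputs $y_i$ on $z$. Lemma 3.7 now gives the guarantee with $m=\mathrm{poly}(d,1/\epsilon,\log(1/\delta),\log(\kappa/c))$.

It remains to check the length of the numbers when the input and the oracle answers are rational. Every round starts from the original examples. The weights of [DR24] have polynomial length, and all ellipsoid queries have $\mathrm{poly}(d,\log(\kappa/c))$ bits. Every other number is obtained from these by a bounded number of nested linear-algebra or shortest-path computations. ∎

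### 3.2 Tolerance is necessary, even for improper learners

In both lower bounds, $\mathcal U(x)=x+B$ for the unit ball $B$ of a norm, and $\epsilon=\delta=1/10$. The predictor is arbitrary. We charge the learner for training and for one evaluation of its predictor.

**Theorem 3.8.** *A learner with tolerance $c$ for all $6$-centered norm balls in $\mathbb R^3$ makes $\Omega(\log(1/c))$ separation queries, regardless of its computational power. With tolerance zero, it makes $\Omega(b)$ queries on instances of bit complexity $b$.*

The second bound concerns a norm that the learner knows completely. For $f\in\mathbb Z[S]$, let $\tau(f)$ be the least number of operations $+,-,\times$ that produce $f$ from $1$ and $S$. The *$\tau$-conjecture* [SS95], which is Smale's fourth problem, states that a nonzero $f$ has at most $(1+\tau(f))^{O(1)}$ integer roots.

**Theorem 3.9.** *Let $d=2k$, and let $B$ be the unit ball of the norm $(e,e')\mapsto\|e\|_3+\|e'\|_3$ on $\mathbb R^k\times\mathbb R^k$. Then $B$ has an exact separation oracle of cost $O(d)$. If the $\tau$-conjecture holds, a learner for $B$ with tolerance zero and cost at most $T(d)$ must have $T(d)\ge2^{\Omega(d)}$.*

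Theorem 3.9 places no limit on the length of numbers, but it does not cover machines with a rounding instruction. In the same model and for the same norm, Theorem 3.1 achieves tolerance $2^{-d}$ at polynomial cost.

Both proofs spread the data along a subspace, which forces even an improper predictor to answer a question about a projection of $B$.

**Lemma 3.10.** *Let $\xi=\sum_jt_jv_j$, with the $t_j$ independent and uniform in $[-K,K]$, and let $y$ be a uniform sign. Let $\mathcal D$ be the law of $(yx_0+\xi,\,y)$. Suppose that $B'=-B'$, that $\chi\in\{\pm1\}$, and that*
$$\chi z_0=x_0+e+\sum_j\lambda_jv_j,\qquad e\in B',\qquad\sum_j|\lambda_j|\le K/50.$$
*If, with probability $9/10$, a learner outputs $h$ with robust risk at most $1/10$ against $x+B'$, then for fresh $y,\xi$ the guess $y\,h(yz_0+\xi)$ equals $\chi$ with probability at least $0.79$.*

*Proof.* Put $y'=\chi y$. The test point is the perturbation by $y'e$ of the example $y'x_0+\xi+y'\sum_j\lambda_jv_j$ with label $y'$. The law of this example is within total variation $\sum_j|\lambda_j|/(2K)\le1/100$ of $\mathcal D$. The guess is right when $h$ outputs $y'$, so it errs with probability at most $0.1+0.1+0.01$. ∎

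*Proof of Theorem 3.8.* For an integer $k\ge1$, let $\beta=16^{-k}/2$ and $c_0=\beta/2$. We show that any tolerance $c\le c_0$ requires $k/12$ queries.

*The norm.* Let $I_0=[-1,1)$, and let $I_{j+1}$ be the second or third half-open quarter of $I_j$, chosen at random. Let $\chi$ be an independent random sign. Define
$$f(u,s)=\max\Big\{\beta(1+\chi u),\ \max_{1\le j\le k}4^{-j}\operatorname{dist}(s,I_j)\Big\},$$
$$B=\{z:\ |z_2|,|z_3|\le1,\ \ z_1+f(z_2,z_3)\le1,\ \ -z_1+f(-z_2,-z_3)\le1\}.$$
The function $f$ is convex, with $0\le f\le1/2$ on $[-1,1]^2$. So $B$ is a symmetric convex polytope between $\frac12B_1^3$ and $3B_1^3$.

*The data.* Use Lemma 3.10 with $x_0=(1-c_0,0,0)$, $z_0=(0,1-c_0,0)$, $v_1=(0,0,1)$, $K=50$ and $B'=(1-c_0)B$. The distribution is realizable, because $z_1+\beta\chi z_2\le1-\beta<1-c_0$ on $B$. For $s^*\in I_k$ we have $f(-\chi,s^*)=0$, so $(-1,\chi,-s^*)\in B$. Moreover,
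$$\chi z_0=x_0+(1-c_0)(-1,\chi,-s^*)+(1-c_0)s^*v_1.$$
Thus the learner guesses $\chi$ with probability at least $0.79$. The examples and the test point are independent of $B$.

*The queries.* By symmetry, consider a query with $z_1\ge0$. If $|z_2|>1$ or $|z_3|>1$, the oracle returns that constraint. Otherwise, it answers using the first maximal affine piece of $f$ at $(z_2,z_3)$.

Suppose that $z_3\notin I_j$ for some $j<k$. Then $\operatorname{dist}(z_3,I_{j+1})\ge|I_{j+1}|$, and so $\operatorname{dist}(z_3,I_l)\le2\operatorname{dist}(z_3,I_{j+1})$ for $l>j+1$. The term with index $j+1$ therefore exceeds all later terms. It is also at least $2\cdot16^{-k}>\beta(1+\chi z_2)$. The answer consequently depends only on $I_1,\dots,I_{j+1}$.

At each query, reveal new intervals until one misses $z_3$, and then reveal one more. Each new interval contains $z_3$ with conditional probability at most $1/2$, so a query reveals at most three intervals in expectation. While fewer than $k$ are revealed, the answers can be computed without $\chi$. By Markov's inequality, $q$ queries allow $\chi$ to be guessed with probability at most $1/2+3q/k$. Hence $q\ge k/12$.

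Finally, $B$ has $O(k)$-bit coefficients. Take $s^*$ to be the left endpoint of $I_k$, and draw $t_1$ from a sufficiently fine dyadic grid of spacing $2^{-O(k)}$ that contains $(1-c_0)s^*$. The argument is unchanged, and the whole instance has $b=O(k)$. ∎

*Proof of Theorem 3.9.* *The oracle.* Given $(e,e')$, write $u=\|e\|_3$ and $v=\|e'\|_3$. We can compute $u^3$, $v^3$ and $\lambda=(2u^3-v^3+1)/(u^3+v^3+2)$. The identity
$$(u-\lambda)(u^3+v^3+2)=(u+1)\big(v^3-(1-u)^3\big)$$
shows that $u-\lambda$ has the sign of $u+v-1$. By symmetry, so does $v-(1-\lambda)$. The point is therefore in $B$ exactly when $u^3\le\lambda^3$.

If it is not, let $g_i=\max(\lambda,0)\,e_i|e_i|/u^3$, with $g=0$ when $u=0$. Define $g'$ in the same way from $1-\lambda$ and $e'$. Then $(g,g')$ has dual norm less than $1$ and inner product at least $1$ with $(e,e')$, so it separates.

*The data.* Take parameters $\omega=(a,a',s,s')$ with $a,a'\in(1,2)^k$ and $s,s'>0$. Put $\theta=\|a\|_{3/2}$ and $\theta'=\|a'\|_{3/2}$. The map $\pi(e,e')=(\langle a,e\rangle,\langle a',e'\rangle)$ sends $B$ onto the rhombus
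$$\{(p,p'):|p|/\theta+|p'|/\theta'\le1\}.$$

As a basis $v_j$ of $\ker\pi$, take $e_i-(a_i/a_1)e_1$ for $2\le i\le k$, together with the corresponding vectors of the second block. Let $x_0$ and $z_0$ be supported on the first coordinates of the two blocks, with
$$\pi x_0=(s/2,\ s'/2),\qquad\pi z_0=(s/4,\ -s'/4).$$
We use Lemma 3.10 with $B'=B$ and $K=100k$. Its hypothesis holds whenever $\pi(\chi z_0-x_0)$ lies in the rhombus. Indeed, the $\lambda_j$ are then, up to sign, coordinates of a point of $B$.

Write $s=(1+\iota)\theta$ and $s'=(1+\iota')\theta'$. If $\iota+\iota'>0$, the distribution is realizable with $w^*=(a/\theta,a'/\theta')$. The hypothesis holds with $\chi=+1$ if $\iota+3\iota'<0$, and with $\chi=-1$ if $3\iota+\iota'<0$.

Let $F(\omega)$ be the probability that the guess is $+1$. For all small $\nu>0$, we have $F\ge0.79$ at $(\iota,\iota')=(2\nu,-\nu)$ and $F\le0.21$ at $(-\nu,2\nu)$. So $F$ is discontinuous at every point of
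$$Y=\{\omega:s=\theta,\ s'=\theta'\}.$$

*A polynomial that vanishes on $Y$.* Regard the random coefficients $t$ of all the examples and of the test point as further inputs. The guess is computed from $(\omega,t)$ and coins in $T'=O(kT)$ steps. Make this computation total by testing before each division and stopping when the budget is spent.

Store each number as a numerator and a denominator. Every comparison then tests the sign of a polynomial in $\mathbb Z[\omega,t]$ that is computable with $O(T')$ ring operations. Let $\mathcal F$ be the finite set of nonzero polynomials tested on any branch.

Suppose that, for some $\omega_0$, no $f\in\mathcal F$ has $f(\omega_0,\cdot)\equiv0$. Then for almost every $t$, all the signs are constant for $\omega$ near $\omega_0$. By dominated convergence, $F$ is continuous at $\omega_0$.

Hence every $\omega_0\in Y$ has $f(\omega_0,\cdot)\equiv0$ for some $f\in\mathcal F$. The set $Y$ is the graph of an analytic map on a connected open set, so it is not a finite union of proper analytic subsets. Therefore a single $f\in\mathcal F$ vanishes for all $\omega\in Y$ and all $t$.

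*Many integer roots.* Computing modulo $s^3-S$, write $f=f_0+f_1s+f_2s^2$, where the $f_i$ are polynomials in $S$ and the other variables. This takes $O(T')$ operations. If $\zeta$ is a primitive cube root of unity, then at $S=s^3$,
$$f_0^3+Sf_1^3+S^2f_2^3-3Sf_0f_1f_2=f(s)f(\zeta s)f(\zeta^2s).$$
The left side is thus a nonzero polynomial that vanishes at $S=s^3$ whenever $f$ vanishes at $s$. Repeat this step with $s'$, and then substitute $a_i=r_i^2$ and $a'_i=r_i'^2$.

We obtain a nonzero polynomial $g(r,r',S,S',t)$, computable with $O(T')$ operations and even in every $r_i$ and $r'_i$. For positive $r_i$ we have $\theta^3=E(r)$, where $E(r)=(\sum_ir_i^3)^2$. So $g(r,r',E(r),E(r'),t)$ vanishes on an open set, and hence identically.

If substituting $S'=E(r')$ already makes $g$ zero, keep $g$ and exchange the roles of the two blocks. Otherwise, make that substitution. Either way we have a nonzero polynomial $\tilde g$, even in each $r_i$, that vanishes at $S=E(r)$. By evenness, it vanishes at all the $2^{k-1}$ distinct polynomials
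$$S=(r_1^3\pm r_2^3\pm\dots\pm r_k^3)^2.$$

Multiply a nonzero coefficient of $\tilde g$, viewed as a polynomial in $S$, by all the pairwise differences of these roots. The product is nonzero and has degree $2^{O(T')}$. So it is nonzero at some assignment of $O(T')$-bit integers to the $O(T')$ variables other than $S$.

This assignment turns $\tilde g$ into a nonzero element of $\mathbb Z[S]$ with $2^{k-1}$ integer roots and $\tau=O(T'^2)$. The $\tau$-conjecture gives $2^{k-1}\le(kT)^{O(1)}$. ∎

**Remark 3.11.** Theorem 3.9 also applies to learners that are only required to work on rational data. Take $\omega$ rational in the two open regions above. The point $e$ of Lemma 3.10 can then be taken rational, and $t$ can be drawn from finer and finer grids containing the $\lambda_j$. Bounded semialgebraic sets are Jordan measurable, so the resulting probabilities converge to $F(\omega)$. Thus $F$ is again discontinuous on $Y$.

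## 4 Random Classification Noise

Now let $\mathcal D$ arise from a realizable distribution by flipping each label independently with a known probability $\eta<1/2$. Every predictor has robust risk at least $\eta$.

**Theorem 4.1.** *Let $\mathcal U$ be $\kappa$-centered and let $0<c\le1/2$. There is an algorithm that outputs, with probability at least $9/10$, a predictor $h$ with $R_{\mathcal U^c}(h;\mathcal D)\le\eta+\epsilon$. It makes*
$$\mathrm{poly}\big(d,\,1/\epsilon,\,1/(1-2\eta),\,\log(\kappa/c)\big)$$
*arithmetic operations and oracle calls, on numbers of polynomial length.*

The proof is the standard reduction by relabeling. We use the following non-robust learner, which is strongly polynomial under the rounding convention of Section 2.

**Lemma 4.2** ([DTK23, Theorem 1.8]). *For a halfspace with label noise at most $\eta<1/2$, there is a strongly polynomial algorithm that uses $\mathrm{poly}(d/\epsilon')$ examples and returns, with high probability, a classifier with error at most $\eta+\epsilon'$. The classifier can be evaluated in strongly polynomial time.*

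*Proof of Theorem 4.1.* Let $m$ be the sample size of Theorem 3.1 for $\delta=1/100$. Apply Lemma 4.2 with $\epsilon'=(1-2\eta)/(100m)$ to obtain a classifier $g$. By repetition and validation, we may assume that this succeeds with probability $0.99$.

If $h^*$ is the target halfspace, the noisy error of $g$ equals $\eta+(1-2\eta)\Pr[g(x)\ne h^*(x)]$. So $g$ disagrees with $h^*$ with probability at most $1/(100m)$.

Draw $m$ fresh points, label them with $g$, and run the learner of Theorem 3.1 within its time bound. With probability at least $0.97$, all the labels are correct and the output has robust risk at most $\epsilon$ on the noiseless distribution. Flipped labels add at most $\eta$. ∎

## 5 Conclusion

Robust learning of halfspaces depends on the bit complexity for a reason unrelated to linear programming. At the full radius, the dependence is unavoidable in the oracle model. Under the $\tau$-conjecture, removing it takes exponentially many arithmetic operations for an explicit norm. With tolerance $c$, it can be replaced by a dependence on $\log(\kappa/c)$ for every $\kappa$-centered convex adversary, with or without random classification noise.

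Two questions remain open. Our predictor is a list of cones, and we do not know whether a single halfspace can be found at the same cost for every such adversary. Also, Theorem 3.9 uses flat faces in a projection of the norm ball, so it does not settle learning without tolerance for a single $\ell_p$ norm such as $\ell_3$.
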